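# HSQ: A Stochastic Algorithm with Doubly Exponential Accuracy, and the Optimal Bit-Width for Neural Network Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-training quantization stores the weights of a trained network with few bits. Known full-network error bounds either concern a calibration set smaller than the width $N$, or require on the order of $\log N$ bits per weight. We propose a data-free stochastic algorithm for deep networks that have arbitrary weights of bounded spectral norm and an analytic activation, such as tanh, SiLU or GELU. It returns a slightly wider real network, with the same depth and activation, whose weights lie on a uniform grid. With $b$ bits per weight, its expected error on every input is at most $2^{-cb}+\sqrt N\exp(-2^{cb})$, where $\sqrt N$ is the range of the outputs. Thus $O(\log\log N)$ bits give relative squared error $1/N$ on every data distribution. We also prove a lower bound for all compression methods, including those that know the data distribution. It shows that $\log\log N$ is the optimal order for tanh, sigmoid and SiLU, that no non-affine Lipschitz activation admits a smaller order, and that ReLU networks need on the order of $\log N$ bits.

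## 1. Introduction

The cost of running a large neural network is driven by storing and moving its weights. Quantization lowers this cost by replacing each weight with an element of a small alphabet. Quantization-aware methods do this during training, while post-training methods start from a finished network. For the latter, the basic theoretical question is how many bits per weight are needed to reproduce an entire trained network on data that the quantizer has not seen.

We study this question for networks $\Phi$ of width $N$ and depth $L$ whose weight matrices have bounded spectral norm, with inputs satisfying $\|x\|_2\le\sqrt N$. A typical neuron then has size $O(1)$. An output can be as large as $\sqrt N$ when successive layers are aligned, as they are in the feature-learning regime [21].

Rounding to $b$ bits gives output error of order $\sqrt N\,2^{-b}$. Unbiased random rounding does not remove the factor $\sqrt N$. The curvature of the activation turns the rounding variance into a bias of order $4^{-b}$ at each neuron, and the next layer can add these biases coherently. Both methods therefore need about $\log N$ bits for error $O(1)$. We show that for analytic activations the bias can be cancelled to high order through all layers, and that this is essentially the best one can do.

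### 1.1. Related work

Lybrand and Saab [14] and Zhang, Zhou and Saab [24] analyzed greedy path-following quantization of a single layer. Our starting point is its stochastic version, SPFQ, due to Zhang and Saab [23]. For Gaussian weights and a calibration matrix $X$ with $m\le N/2$ rows, they prove

$$\frac{\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\mathbb E_\Phi\|\Phi(X)\|_F^2}\lesssim\frac{m(\log N)^{L+1}}{N}.$$

Under further conditions on the activations, they find that $O(\log\log N)$ bits per weight suffice. This bound concerns only the $m$ calibration points, and its proof works for any Lipschitz activation.

Later theory is mostly layerwise. It includes error bounds for OPTQ [4, 22], generalization bounds for one linear layer [6], nearly optimal rate–distortion tradeoffs [12], and lower bounds for structured weight formats [16]. On isotropic data the error of a linear layer cannot decay faster than $2^{-b}$. Composing such bounds by Lipschitz continuity therefore leads back to $\sqrt N\,2^{-b}$. Whole networks are studied under nearest rounding in [8] and under stochastic rounding in [25]. One-bit networks that approximate smooth functions are constructed in [10].

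The closest precedent for our upper bound is due to Daniely and Granot [2]. They pass unbiased estimators through the Taylor series of the sigmoid and softplus activations to bound sample complexity. For our class their descriptions have length $N^2\operatorname{polylog}N$, and their decoder is not a quantized network.

We also borrow several ideas. Imaginary noise is used to cancel measurement error in statistics [17]. Extrapolation in the noise level and sampling from signed measures are used in quantum error mitigation [18]. Dither controls the moments of a rounding error [9]. Bias correction [3] and complex low-bit weights [20] have been used empirically. Our lower bound uses the argument of the leftover hash lemma [11], with a periodic perturbation of a Gaussian similar to the one in [1].

### 1.2. Contributions and organization

In Section 2 we introduce *holomorphic stochastic quantization* (HSQ). It rounds each weight to a complex lattice so that the first $K$ moments of the error vanish. It then simulates the resulting complex network by a real one, using a few extra neurons. HSQ uses no data and does not depend on the activation.

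In Sections 3 and 4 we prove the upper bound. For fixed depth, an analytic activation, and any $b$ above a constant, HSQ with $b$ bits per weight satisfies

$$\mathbb E\|\Phi(x)-\widetilde\Phi(x)\|_\infty\le 2^{-cb}+\sqrt N\exp(-2^{cb})\qquad\text{for every input }x. \tag{1}$$

In particular, $O(\log\log N)$ bits and width $(1+o(1))N$ give error at most $1$. A variant of width $(2+o(1))N$ needs only $O(\log L+\log\log N)$ bits when the layers are non-expansive.

In Section 5 we prove a lower bound that applies to every encoder and every decoder. For fixed $L\ge4$, a large enough constant bound on the spectral norms, and error $1$, the two results give the following.

| Activation | Optimal number of bits per weight |
|---|---|
| tanh, sigmoid, SiLU | $\Theta(\log\log N)$ |
| analytic in a strip, including GELU and softplus | $O(\log\log N)$ |
| any non-affine Lipschitz function | not $o(\log\log N)$ |
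| $C^\infty$ with bounded derivatives | $o(\log N)$ |
| Lipschitz but not $C^\infty$ | not $o(\log N)$ |
| ReLU | $\Theta(\log N)$ |

So the bit-width $\log\log N$ of [23] remains attainable for arbitrary weights and unseen data, and there it is optimal. In contrast with the calibration setting, it depends on the smoothness of the activation. Our constants are too large for practical use, and we report no experiments.

## 2. Stochastic Quantization Algorithm

We first fix notation. We then describe the two randomized steps of HSQ and combine them.

### 2.1. Notation and preliminaries

The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. We write $\mathrm i=\sqrt{-1}$, and $\|A\|_2$ is the spectral norm of a matrix.

**Networks.** An $L$-layer network with entrywise activation $\rho$ computes $\Phi(x)=z^{(L)}$, where

$$z^{(1)}=W^{(1)}x+\beta^{(1)},\qquad z^{(\ell+1)}=W^{(\ell+1)}\rho(z^{(\ell)})+\beta^{(\ell+1)}. \tag{2}$$

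For $\lambda\ge1$, let $\mathcal F(N,L,\lambda)$ be the class of networks with at most $L$ layers such that

$$W^{(\ell)}\in\mathbb R^{N\times N},\qquad \|W^{(\ell)}\|_2\le\lambda,\qquad\|\beta^{(\ell)}\|_2\le\lambda\sqrt N.$$

Narrower layers are padded with zeros. Inputs lie in $\mathcal X:=\{x\in\mathbb R^N:\|x\|_2\le\sqrt N\}$. A description uses *$b$ bits per weight* if its total length is at most $bLN^2$.

**Activations.** For $0<r\le1\le\kappa$, we call $\rho:\mathbb R\to\mathbb R$ *$(r,\kappa)$-analytic* if it extends holomorphically to the strip $|\operatorname{Im}z|<r$, with $|\rho'|\le\kappa$ there and $|\rho(0)|\le\kappa$. Tanh, sigmoid, softplus, SiLU and GELU all qualify with $r=1$. By Cauchy's estimate,

$$|\rho(z+h)-\rho(z)-\rho'(z)h|\le\frac{2\kappa}{r}|h|^2\qquad\text{if }|\operatorname{Im}z|,\ |\operatorname{Im}(z+h)|\le\frac{3r}4. \tag{3}$$

The algorithm has an integer parameter $K$, its *order*. In Sections 2–4 we assume

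$$K\ge K_0\Gamma^2,\qquad\Gamma:=L(\kappa\lambda)^L/r, \tag{4}$$

where $K_0$ is a large absolute constant. We will often use (4) to bound a constant multiple of $L$, $\kappa/r$ or $(\kappa\lambda)^L$ by $K$.

**Definition 2.1.** A complex random variable $\xi$ is *$\sigma$-balanced* if $|\xi|\le\sigma$ and $|\mathbb E\xi^m|\le2^{-K}\sigma^m$ for every integer $m\ge1$.

These moments involve no complex conjugates. Adding balanced noise to the argument of a holomorphic function therefore leaves its mean almost unchanged.

### 2.2. A complex stochastic quantizer

The usual stochastic quantizer makes the first moment of the error vanish. On the real line the second moment cannot vanish as well. In the plane this obstruction disappears.

**Lemma 2.2.** *For $\delta>0$ and $w\in\mathbb C$, there is a random point $\mathcal Q(w)\in\delta(\mathbb Z+\mathrm i\mathbb Z)$ such that*

$$|\mathcal Q(w)-w|\le7K^2\delta,\qquad\mathbb E(\mathcal Q(w)-w)^m=0\quad(1\le m\le K).$$

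*Proof.* Take $\delta=1$ and $R=6K^2$. Let $S$ be the set of differences $q-w$, with $q\in\mathbb Z+\mathrm i\mathbb Z$, of modulus at most $R+1$. We must show that $0$ lies in the convex hull of $\{(z,z^2,\dots,z^K):z\in S\}$.

If it does not, a separating hyperplane gives a polynomial $P(z)=\sum_{m=1}^Kc_m(z/R)^m$ with $\max_m|c_m|=1$ and $\operatorname{Re}P>0$ on $S$. On the disc $|z|\le R+1$ we have $|P'|\le eK^2/R=e/6$. Every point of the circle $|z|=R$ is within distance $1$ of $S$. Hence $\operatorname{Re}P+e/6$ is nonnegative on this circle, and its mean is $e/6$. Its Fourier coefficients $c_m/2$ then have modulus at most $e/6<1/2$, a contradiction. ∎

The law of $\mathcal Q(w)$ is found by solving a linear feasibility problem with $O(K^4)$ variables. We apply $\mathcal Q$ to matrices entrywise and independently.

### 2.3. Returning to real neurons

Complex weights produce complex pre-activations $u+\mathrm iv$. We estimate $\rho(u+\mathrm iv)$ by extrapolating the function $t\mapsto\rho(u+tv)$ from integer values of $t$ to $t=\mathrm i$. For $|j|\le K$, define the Lagrange coefficients

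$$a_j:=\prod_{|k|\le K,\ k\ne j}\frac{\mathrm i-k}{j-k}.$$

Then $\sum_ja_jP(j)=P(\mathrm i)$ for every polynomial $P$ of degree at most $2K$. Moreover,

$$|a_j|\le\frac{\prod_{k=1}^K(1+k^2)}{(K+j)!\,(K-j)!}\le\prod_{k\ge1}(1+k^{-2})=\frac{\sinh\pi}{\pi}<4.$$

To keep the network narrow, we sample at most one nonzero node. Define a random pair $(t,\alpha)$ as follows. With probability $1-1/K$, set $(t,\alpha)=(0,0)$. Otherwise draw $t$ uniformly from $\{\pm1,\dots,\pm K\}$, and draw $\alpha$ from the circle $|\alpha|=17K^2$ with density

$$1+2\operatorname{Re}\frac{2K^2a_t}{\alpha-1}$$

relative to normalized arc length. This density is nonnegative because $|a_t|<4$. Expanding $(\alpha-1)^{-1}=\sum_{m\ge1}\alpha^{-m}$ shows that it has mass one and that

$$\mathbb E\big[\alpha^m\mathbf 1_{\{t=j\}}\big]=a_j\qquad(m\ge1,\ j\ne0). \tag{5}$$

Fix $s\in\{0,1\}$, which selects the variant of the algorithm. Our estimate of $\rho(u+\mathrm iv)$ is

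$$\widehat\rho(u+\mathrm iv):=\rho(u)+\alpha\big(\rho(u+tv)-\rho(u)\big)+s(\mathrm i-\alpha t)\big(\rho(u+v)-\rho(u)\big). \tag{6}$$

It evaluates $\rho$ only at real arguments.

### 2.4. HSQ and its variants

Draw an independent pair $(t_j,\alpha_j)$ for each neuron $j$ of a hidden layer $\ell$. Let $T^{(\ell)}$ be the real-linear map that sends $u+\mathrm iv\in\mathbb C^N$ to the following list of real numbers:

- $u_j$ for every $j$;
- $u_j+t_jv_j$ for every $j$ with $t_j\ne0$;
- $u_j+v_j$ for every $j$, if $s=1$.

Applying (6) entrywise to $z\in\mathbb C^N$ gives $B^{(\ell)}\rho(T^{(\ell)}z)$, for a complex matrix $B^{(\ell)}$ determined by the pairs. The rows of $B^{(\ell)}$ have disjoint supports of size at most three. Hence

$$\max_{j,k}|B^{(\ell)}_{jk}|\le20K^3,\qquad\|B^{(\ell)}\|_2\le35K^3,\qquad\|T^{(\ell)}z\|_2\le2K\|z\|_2. \tag{7}$$

> **Algorithm 1: HSQ of order $K$.**
>
> **Input:** an $L$-layer network $\Phi$ and $s\in\{0,1\}$.
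>
> 1. Set $p=8L$ if $s=0$, and $p=15$ if $s=1$. Set $\delta=K^{-p}/\sqrt N$.
> 2. Draw $T^{(\ell)},B^{(\ell)}$ for $1\le\ell<L$. Set $B^{(0)}=I$ and $T^{(L)}=\operatorname{Re}$.
> 3. For $\ell=1,\dots,L$, draw $Q^{(\ell)}=\mathcal Q(W^{(\ell)}B^{(\ell-1)})$.
>
> **Output:** the network $\widetilde\Phi$ with activation $\rho$, weights $T^{(\ell)}Q^{(\ell)}$ and biases $T^{(\ell)}\beta^{(\ell)}$.

Here $T^{(\ell)}$ acts on each column of $Q^{(\ell)}$. Since the $t_j$ are integers, $\widetilde\Phi$ is an ordinary real network with weights in $\delta\mathbb Z$. Each hidden layer has $(1+s)N+\operatorname{Bin}(N,1/K)$ neurons. For a given $K$, the cost of the algorithm is linear in the number of weights.

The activations of $\widetilde\Phi$ are real and the maps $T^{(\ell)}$ are real-linear. Therefore $\widetilde\Phi(x)=\operatorname{Re}\widehat z^{(L)}$, where

$$\widehat z^{(1)}=Q^{(1)}x+\beta^{(1)},\qquad\widehat z^{(\ell+1)}=Q^{(\ell+1)}\rho(T^{(\ell)}\widehat z^{(\ell)})+\beta^{(\ell+1)}. \tag{8}$$

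## 3. Error Bounds for HSQ with Infinite Alphabets

Throughout this section, $\rho$ is $(r,\kappa)$-analytic and $\Phi\in\mathcal F(N,L,\lambda)$ has $L$ layers. We first show that both sources of error are balanced. We then show that balanced noise stays small in every coordinate as it passes through the network.

**Lemma 3.1** (Quantization error). *Let $\zeta=\sum_k(\mathcal Q(w_k)-w_k)y_k$ for fixed vectors $w$ and $y$, and let $\sigma\ge7K^3\delta\|y\|_2$ be positive. Then $\zeta^*:=\zeta\mathbf 1_{\{|\zeta|\le\sigma/2\}}$ is $\sigma$-balanced, and $\mathbb E|\zeta-\zeta^*|^2\le2^{-K}\sigma^2$.*

*Proof.* By Lemma 2.2 and independence, $\mathbb E\zeta^m=0$ for $1\le m\le K$. Hoeffding's inequality gives

$$(\mathbb E|\zeta|^K)^{1/K}\le C\sqrt K\cdot7K^2\delta\|y\|_2\le C\sigma/\sqrt K.$$

Thus, for $1\le m\le K$,

$$|\mathbb E(\zeta^*)^m|\le\mathbb E|\zeta|^m\mathbf 1_{\{|\zeta|>\sigma/2\}}\le(\sigma/2)^{m-K}(C\sigma/\sqrt K)^K\le2^{-K}\sigma^m.$$

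The case $m=2$ also proves the second claim. For $m>K$, use $|\zeta^*|\le\sigma/2$. ∎

**Lemma 3.2** (Extrapolation error). *If $|v|\le\varepsilon\le K^{-2}$, then $\xi:=\widehat\rho(u+\mathrm iv)-\rho(u+\mathrm iv)$ is $\sigma$-balanced with $\sigma=K^5\varepsilon^{1+s}$.*

*Proof.* For complex $w$ with $|w|\le2K$, define the holomorphic function

$$D(w):=\rho(u+wv)-\rho(u)-sw\big(\rho(u+v)-\rho(u)\big).$$

Then $D(0)=0$ and $\xi=\alpha D(t)-D(\mathrm i)$. Using $|\rho'|\le\kappa$ if $s=0$, and (3) if $s=1$, we get

$$|D(w)|\le12(\kappa/r)K^2\varepsilon^{1+s}\le\sigma/(18K^2).$$

Hence $|\xi|\le\sigma$.

Fix $m\ge1$ and put $F(w)=(D(w)-D(\mathrm i))^m$. The binomial theorem, (5) and $\sum_ja_j=1$ give $\mathbb E\xi^m=\sum_ja_jF(j)$. Since $|F|\le\sigma^m$ on $|w|\le2K$, its Taylor polynomial of degree $2K$ approximates it within $4^{-K}\sigma^m$ on $|w|\le K$. Extrapolation is exact for this polynomial, and $F(\mathrm i)=0$. Therefore

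$$|\mathbb E\xi^m|\le\Big(1+\sum_j|a_j|\Big)4^{-K}\sigma^m\le2^{-K}\sigma^m.\qquad∎$$

The next result is the main step. Noise of size $\sigma$ in each of $N$ neurons may have norm $\sigma\sqrt N$, which is enough to push a later neuron far outside the strip. We show that, up to an exponentially small residual, balanced noise moves each later neuron by only $K^2\sigma$.

**Proposition 3.3** (Propagation). *Let $w^{(\ell)},\dots,w^{(L)}\in\mathbb C^N$ satisfy $\|\operatorname{Im}w^{(k)}\|_\infty\le r/4$, and let $M$ be an $N\times N$ matrix with $\|M\|_2\le\lambda$. Let $\xi\in\mathbb C^N$ have independent $\sigma$-balanced entries, where $0<\sigma\le K^{-3}$. Then there are random vectors $w_+^{(k)}$, determined by $\xi$ and an independent random permutation, such that $\|w_+^{(k)}-w^{(k)}\|_\infty\le K^2\sigma$ and*

$$\begin{aligned}w_+^{(\ell)}-w^{(\ell)}&=M\xi+e^{(\ell)},\\ w_+^{(k)}-w^{(k)}&=W^{(k)}\big(\rho(w_+^{(k-1)})-\rho(w^{(k-1)})\big)+e^{(k)}\qquad(k>\ell),\end{aligned}$$

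*where $\mathbb E\|e^{(k)}\|_2\le C\sqrt Ne^{-K/12}$ for all $\ell\le k\le L$.*

*Proof.* Put $\nu=6(\kappa\lambda)^L\sigma$. By (4), $3K\nu\le K^2\sigma\le r/4$.

*Step 1: revealing the noise.* We reveal the entries of $\xi$ one at a time, in a uniformly random order, and stop when $\lfloor2^{-K}N\rfloor$ entries remain. Let $\xi_{[n]}$ contain the first $n$ revealed entries, with zeros elsewhere.

Each neuron has a *state* and an *input*. The states $w_n^{(k)}$ start at $w_0^{(k)}=w^{(k)}$, and the inputs are

$$X_n^{(\ell)}=w^{(\ell)}+M\xi_{[n]},\qquad X_n^{(k)}=w^{(k)}+W^{(k)}\big(\rho(w_n^{(k-1)})-\rho(w^{(k-1)})\big)\quad(k>\ell).$$

Initially all neurons are active. At each step we update the layers in order. An active neuron sets its state equal to its input, while a frozen neuron keeps its state. After the step, we permanently freeze every neuron whose input differs from its initial value by more than $2K\nu$. Let $w_+^{(k)}$ be the final states.

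Step 2 shows that if all states are within $3K\nu$ of their initial values, then the next step changes each input by at most $\nu$. By induction and the freezing rule, all states stay within $3K\nu\le K^2\sigma$ of their initial values.

*Step 2: the response to one entry.* Fix the history before some step, with all states within $3K\nu$ of their initial values. These states lie in the strip $|\operatorname{Im}z|\le r/2$. For $h\in\mathbb C^N$ with $\|h\|_\infty\le2\sigma$, define a matrix $Z^{(k)}(h)$ as follows. Its $j$-th column is the change in the inputs of layer $k$ caused by adding $h_j$ to the $j$-th noise coordinate alone. We claim that these matrices are well defined and that

$$\|Z^{(k)}(h)\|_2\le2\lambda\sigma\big(\kappa\lambda(1+1/L)\big)^{k-\ell}\le\nu. \tag{9}$$

This holds for $Z^{(\ell)}=M\operatorname{diag}(h)$. Suppose it holds for $k$. Then all entries of $Z^{(k)}$ have modulus at most $\nu\le r/4$, so (3) gives

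$$Z^{(k+1)}=W^{(k+1)}(DZ^{(k)}+E),\qquad|E_{ij}|\le\frac{2\kappa}r|Z^{(k)}_{ij}|^2.$$

Here $D$ is diagonal. Its entries are the values of $\rho'$ at the active states, and zero at the frozen ones. Every row sum and column sum of the matrix $(|Z^{(k)}_{ij}|^2)$ is at most $\|Z^{(k)}\|_2^2$. Schur's test therefore gives

$$\|E\|_2\le\frac{2\kappa}r\|Z^{(k)}\|_2^2\le\frac\kappa L\|Z^{(k)}\|_2.$$

This proves (9) for $k+1$.

*Step 3: drift and variance.* The $j$-th column of $Z^{(k)}(h)$ is holomorphic in $h_j$ and vanishes at $0$. Hence

$$Z^{(k)}(h)=\sum_{m\ge1}Z_m\operatorname{diag}(h)^m$$

for some matrices $Z_m$. Taking all $h_j$ equal in (9), Cauchy's estimate gives $\|Z_m\|_2\le\nu(2\sigma)^{-m}$.

Let $J$ be the set of unrevealed indices. Given the history, the next index is uniform on $J$, and the variables $\xi_j$ with $j\in J$ have their original laws. The conditional mean of the increment of $X^{(k)}$ is therefore

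$$\frac1{|J|}\sum_{m\ge1}Z_m\big(\mathbf 1_{\{j\in J\}}\,\mathbb E\xi_j^m\big)_{j=1}^N.$$

Since the $\xi_j$ are balanced, this vector has norm at most $2^{-K}\nu|J|^{-1/2}$. Also, each row of $Z^{(k)}(h)$ has norm at most $\nu$. So the increment of any single input has conditional second moment at most $\nu^2/|J|$. Summing over all steps,

$$\sum|J|^{-1/2}\le2\sqrt N,\qquad\sum|J|^{-1}\le1+K\log2\le K.$$

*Step 4: the residual.* Fix a layer, and write the change in its $j$-th input as a martingale plus its predictable part. Let $S_j$ be the maximal modulus of the martingale, and let $A_j$ be the sum of the moduli of the predictable increments. By Step 3,

$$\|(A_j)_j\|_2\le2^{1-K}\nu\sqrt N.$$

The martingale has increments bounded by $2\nu$ and predictable variation at most $K\nu^2$. We apply Freedman's inequality [5] to its real and imaginary parts. For $a\ge K$ this gives

$$\mathrm P(S_j>a\nu)\le4\exp\Big(-\frac{a^2}{4K+2a}\Big)\le4e^{-a/6}.$$

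Since $K\nu\le1$, it follows that $\mathbb ES_j^2\mathbf 1_{\{S_j>K\nu\}}\le Ce^{-K/6}$.

The final state and input of neuron $j$ differ only if it was frozen. They then differ by at most

$$2(S_j+A_j)\mathbf 1_{\{S_j+A_j>2K\nu\}}\le4A_j+4S_j\mathbf 1_{\{S_j>K\nu\}}.$$

The vector of these differences thus has expected norm at most $C\sqrt Ne^{-K/12}$. For $k>\ell$ this vector is $e^{(k)}$. For $k=\ell$, the unrevealed entries contribute a further term of norm at most $\lambda\sigma2^{-K/2}\sqrt N$. ∎

Applying Proposition 3.3 twice per layer gives the full-network bound.

**Theorem 3.4.** *Let $\rho$ be $(r,\kappa)$-analytic, let $\Phi\in\mathcal F(N,L,\lambda)$, and let $K$ satisfy (4). For either variant of Algorithm 1 and every $x\in\mathcal X$,*

$$\mathbb E\big(\|\Phi(x)-\widetilde\Phi(x)\|_\infty-K^{-2}\big)_+\le\sqrt N\,e^{-K/13}.$$

*Proof.* Let $\varrho=C\sqrt Ne^{-K/12}$, with $C\ge1$ as in Proposition 3.3. Define

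$$\varepsilon_1=K^{6-p},\qquad\varepsilon_{\ell+1}=\varepsilon_\ell+K^7\varepsilon_\ell^{1+s}+K^{6-p}.$$

If $s=0$, induction gives $\varepsilon_\ell\le K^{8\ell-2-p}$. If $s=1$, it gives $\varepsilon_\ell\le2\ell K^{-9}\le K^{-8}$. In both cases $\varepsilon_L\le K^{-2}$. This guarantees the size hypotheses of Lemma 3.2 and Proposition 3.3 in every application below.

We construct random vectors $w_\ell^{(k)}$ for $1\le\ell\le k\le L$. They follow the quantized network up to layer $\ell$ and the original network afterwards. The vectors with subscript $\ell$ depend only on $Q^{(1)},\dots,Q^{(\ell)}$, on the pairs drawn in layers before $\ell$, and on auxiliary permutations. Write $y^{(0)}=x$ and $y^{(\ell)}=\rho(T^{(\ell)}w_\ell^{(\ell)})$. We require:

1. $\|w_\ell^{(k)}-z^{(k)}\|_\infty\le\varepsilon_\ell$ for $k\ge\ell$;
2. $\mathbb E\|w_\ell^{(k)}-W^{(k)}\rho(w_\ell^{(k-1)})-\beta^{(k)}\|_2\le3\ell\varrho$ for $k>\ell$;
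3. $\mathbb E\|w_\ell^{(\ell)}-Q^{(\ell)}y^{(\ell-1)}-\beta^{(\ell)}\|_2\le3\ell\varrho$.

From (2) we have $\|\rho(z^{(\ell)})\|_2\le(2\ell+1)(\kappa\lambda)^\ell\sqrt N$. Under condition 1, every entry of $T^{(\ell)}w_\ell^{(\ell)}$ is within $1$ of the corresponding entry of $z^{(\ell)}$. Hence $\|y^{(\ell)}\|_2\le4\Gamma\sqrt N\le K\sqrt N/7$ for $0\le\ell<L$. Lemma 3.1 then applies, with $\sigma=K^{4-p}$, to the entries of

$$\zeta^{(\ell+1)}:=(Q^{(\ell+1)}-W^{(\ell+1)}B^{(\ell)})y^{(\ell)}.$$

These entries are independent given everything drawn before $Q^{(\ell+1)}$. Truncating them as in Lemma 3.1 changes $\zeta^{(\ell+1)}$ by at most $\varrho$ in expected norm.

For $\ell=1$, apply Proposition 3.3 to $z^{(1)},\dots,z^{(L)}$, with $M=I$ and the truncation of $\zeta^{(1)}$. The result satisfies conditions 1–3.

Now suppose that stage $\ell<L$ is complete, and condition on it. By Lemma 3.2, the vector

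$$\xi=B^{(\ell)}y^{(\ell)}-\rho(w_\ell^{(\ell)})$$

has independent $K^5\varepsilon_\ell^{1+s}$-balanced entries. Apply Proposition 3.3 to $w_\ell^{(\ell+1)},\dots,w_\ell^{(L)}$ with this $\xi$ and $M=W^{(\ell+1)}$. Condition on the result and on the pairs of layer $\ell$. Then apply the proposition again, with $M=I$ and the truncation of $\zeta^{(\ell+1)}$. Call the resulting vectors $w_{\ell+1}^{(k)}$.

Together, the two applications move each entry by at most $K^7\varepsilon_\ell^{1+s}+K^{6-p}$, which gives condition 1. They and the truncation add at most $3\varrho$ to each expected residual. This gives condition 2. It also gives condition 3, because

$$W^{(\ell+1)}\rho(w_\ell^{(\ell)})+W^{(\ell+1)}\xi+\zeta^{(\ell+1)}=Q^{(\ell+1)}y^{(\ell)}.$$

It remains to compare $w_\ell^{(\ell)}$ with the vectors $\widehat z^{(\ell)}$ in (8). Given everything drawn before it, $Q^{(\ell+1)}-W^{(\ell+1)}B^{(\ell)}$ has independent centered entries bounded by $7K^2\delta$. By (7) and the standard norm bound for such matrices [19, Theorem 4.4.5], the conditional mean of $\|Q^{(\ell+1)}\|_2$ is at most

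$$35\lambda K^3+CK^2\delta\sqrt N\le K^4.$$

The map $z\mapsto\rho(T^{(\ell)}z)$ has Lipschitz constant at most $2\kappa K\le K^2$. So $d_\ell:=\mathbb E\|\widehat z^{(\ell)}-w_\ell^{(\ell)}\|_2$ satisfies

$$d_1\le3\varrho,\qquad d_{\ell+1}\le K^6d_\ell+3L\varrho.$$

Since $L\le\sqrt K$ and $K\ge K_0$, we obtain $d_L\le3L^2K^{6L}\varrho\le\sqrt Ne^{-K/13}$. Finally,

$$\|\Phi(x)-\widetilde\Phi(x)\|_\infty\le\varepsilon_L+\|\widehat z^{(L)}-w_L^{(L)}\|_2,$$

which completes the proof. ∎

**Remarks on the error bounds.** The only randomness in Theorem 3.4 is that of the algorithm. Since HSQ does not see $x$, the bound can be integrated against any data distribution on $\mathcal X$.

Depth enters the bound only through the threshold (4). Suppose that $\lambda=1$, $|\rho(0)|\le1$ and $|\rho'|\le1$ on $\mathbb R$, as for tanh. On a strip of width $c_\rho/L$ we may then take $\kappa=1+1/L$, so that $\Gamma=O(L^2)$.

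The gain over plain rounding lies in the term carrying $\sqrt N$. It matters for networks whose layers are aligned. We claim no gain for independent Gaussian layers, whose outputs have size $O(1)$.

## 4. Error Bounds for HSQ with Finite Alphabets

We now count bits. By Lemma 2.2 and (7), a weight $W^{(\ell)}_{jk}$ gives rise to at most nine weights of $\widetilde\Phi$. Each is $\delta$ times an integer of modulus at most

$$(K+1)\big(20K^3|W^{(\ell)}_{jk}|/\delta+7K^2\big)\le K^{p+5}\big(1+\sqrt N|W^{(\ell)}_{jk}|\big). \tag{10}$$

Suppose first that all original weights are at most $K/\sqrt N$ in modulus. Then the output lies in the mid-tread alphabet $\{k\delta:|k|\le K^{p+7}\}$, so no clipping is needed and $O(p\log K)$ bits per weight suffice.

For arbitrary weights, encode an integer $k$ by a prefix code of length $O(\log(2+|k|))$. The numbers $\sqrt N\,W^{(\ell)}_{jk}$ have mean square at most $\lambda^2$. By (10) and Jensen's inequality, we again use $O(p\log K)$ bits per weight. This count includes the nodes $t_j$.

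To describe the biases as well, we first round them toward zero to multiples of $1/(\Gamma K\sqrt N)$. This changes $\Phi$ by at most $1/K$. It costs $O(LN\log(KN))$ bits in total, which is within the same budget.

**Corollary 4.1.** *Let $\rho$ be $(r,\kappa)$-analytic, let $\Phi\in\mathcal F(N,L,\lambda)$, and let $\varepsilon,\gamma\in(0,1]$. Put*

$$b_0:=\log(2\Gamma/\varepsilon)+\log\log(3N/\gamma).$$

*For a suitable order $K$, HSQ satisfies $\mathrm P(\|\Phi(x)-\widetilde\Phi(x)\|_\infty>\varepsilon)\le\gamma$ for every $x\in\mathcal X$, using*

*(a) $O(Lb_0)$ bits per weight and expected width at most $(1+1/\log(3N))N$, if $s=0$;*

*(b) $O(b_0)$ bits per weight and expected width at most $(2+1/\log(3N))N$, if $s=1$.*

*Proof.* Take $K=\lceil\max\{K_0\Gamma^2,\ 4/\varepsilon,\ 13\log(3N/(\varepsilon\gamma))\}\rceil$. Then $K^{-1}+K^{-2}\le\varepsilon/2$ and $\log K=O(b_0)$. Apply Markov's inequality in Theorem 3.4. ∎

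Taking instead $K$ of order $2^{cb/p}$ in Theorem 3.4 proves (1). Also, by a union bound, $O(\log\log(mN))$ bits suffice for any $m$ inputs simultaneously.

Because HSQ does not depend on the activation, it also applies beyond the analytic case.

**Corollary 4.2.** *Fix $L$ and $\lambda$, and let $\rho\in C^\infty(\mathbb R)$ have bounded derivatives of all positive orders. With $o(\log N)$ bits per weight, HSQ attains error at most $1$ with probability $1-o(1)$, for each $\Phi\in\mathcal F(N,L,\lambda)$ and each $x\in\mathcal X$.*

*Proof.* Fix $a\in(0,1)$ and put $\Omega=N^a$. Let $\chi$ be a real even Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. Then $\rho_\Omega:=\rho*\big(\Omega\chi(\Omega\,\cdot)\big)$ is $(1/\Omega,C_\rho)$-analytic. By Taylor's theorem, $\|\rho-\rho_\Omega\|_\infty=O(\Omega^{-k})$ for every $k$.

Apply Theorem 3.4 to $\rho_\Omega$, with $s=1$ and $K$ of order $\Omega^2$. This uses $Ca\log N+O(1)$ bits per weight. By (10), all weights of both networks are polynomially bounded in $N$. Replacing $\rho_\Omega$ by $\rho$ therefore changes either output by $O(N^{CL}\Omega^{-k})$, which is $o(1)$ for large $k$. Since $a$ is arbitrary, the claim follows. ∎

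## 5. Lower Bounds for Arbitrary Quantizers

We now show that these bit-widths cannot be improved. We allow any decoder, and an encoder that knows the data distribution. This covers calibration, retraining, rotations, codebooks and low-rank corrections, provided that all stored bits are counted.

**Definition 5.1.** A finite family $\mathcal G$ of Borel functions $\mathcal X\to\mathbb R^N$ is an *$\varepsilon$-code* if, for every $\Phi\in\mathcal F(N,L,\lambda)$ and every probability measure $\mu$ on $\mathcal X$, some $f\in\mathcal G$ satisfies

$$\mu\{x:\|\Phi(x)-f(x)\|_\infty>\varepsilon\}\le1/10. \tag{11}$$

Let $b^*(N,\varepsilon)$ be the least $b\ge1$ for which there is an $\varepsilon$-code with at most $2^{bLN^2}$ elements.

By Fubini's theorem, Corollaries 4.1 and 4.2 give upper bounds on $b^*$. The lower bound is expressed through the quantity

$$A_\psi(\omega):=\big|\mathbb E\,\psi(G)e^{\mathrm i\omega G}\big|,\qquad G\sim\mathcal N(0,1).$$

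In this section, constants may depend on $\rho$ and $L$.

**Theorem 5.2.** *Let $\rho$ be Lipschitz and not affine. Suppose that $\psi=\rho$ and $L\ge3$, or that $\psi=\rho\circ\rho$ and $L\ge4$. There is a constant $C$ such that, for $N,\lambda\ge C$, $\varepsilon>0$ and $b=b^*(N,\varepsilon)$,*

$$A_\psi(\omega)\le\frac{2^{Cb}(1+\varepsilon)}{\sqrt N}\qquad\text{for all }\omega\ge2^{Cb}\sqrt{\log N}.$$

*Proof.* We hide a random sign in the phases, at frequency $\omega$, of the second-layer pre-activations. The network reveals this sign, but a decoder that knows the first layer to only $b$ bits per weight cannot recover it.

Put $d=\lfloor N/4\rfloor$ and $n=\lfloor c_0d\rfloor$ for a small constant $c_0$. Let $\eta=2^{-C_2b}$ and $\tau=\sqrt{c_2\eta}$, where $C_2$ and $c_2\le1$ are fixed in Step 4. We may assume that $\eta\ge N^{-1/2}$. Otherwise the conclusion is trivial for large $C$, since $A_\psi$ is bounded.

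*Step 1: the network.* Take $H\in\mathbb R^{n\times d}$ from Lemma A.1, and take $t_0$ and $I=[-R,R]$ from Lemma A.2. Let $U\in\mathbb R^{d\times d}$ have independent entries, uniform on $[-t_0,t_0]$. Choose $a>0$ so that $a(\rho(u+v)-\rho(u+v'))$ has variance $1/2$ when $u,v,v'$ are independent and uniform on $[-t_0,t_0]$, $I$ and $I$. Let $h_*$ be the midpoint of the nondegenerate interval $\rho(I)$.

On the input $(x_0,x_1,x_2,x_3)\in\mathbb R^{4d}$, the network $\Phi_U$ computes

$$h_1=\rho(Ux_0/\sqrt d+Rx_1),\qquad h_2=\rho(Ux_0/\sqrt d+Rx_2),\qquad h_3=\rho(Rx_3),$$

$$z=aH(h_1-h_2)+H(h_3-h_*\mathbf 1).$$

It returns $n^{-1/2}\sum_j\psi(z_j)$ as its first output. With probability $1-o(1)$ we have $\|U\|_2\le C\sqrt d$, and then $\Phi_U\in\mathcal F(N,L,\lambda)$.

If $c_0$ is small, Lemma A.1 shows that every $y$ with $\|y\|_2\le2\sqrt n$ can be written as $H(\rho(v'')-h_*\mathbf 1)$ with $v''\in I^d$. Fix a measurable choice $v''(y)$, and set $v''(y)=0$ for all other $y$.

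*Step 2: the data.* Let $\gamma$ be the density of $\mathcal N(0,1/2)$. By Poisson summation,

$$P(y):=\frac{2\pi}\omega\sum_{l\in\mathbb Z}\gamma\Big(y+\frac{2\pi l}\omega\Big)=\sum_{l\in\mathbb Z}e^{-l^2\omega^2/4}e^{\mathrm il\omega y}=1+O(1/N).$$

The function $\widetilde\gamma:=\gamma/P$ is a probability density under which $\omega y$ is exactly uniform modulo $2\pi$. Let $\phi$ be the argument of $\mathbb E\psi(G)e^{\mathrm i\omega G}$.

Draw an index $i\in\{1,\dots,d\}$, vectors $v,v'\in I^d$ and a sign $\varsigma\in\{\pm1\}$, all uniform and independent. Let $u$ be the $i$-th column of $U$, and put

$$g=aH\big(\rho(u+v)-\rho(u+v')\big).$$

Then draw $y_1,\dots,y_n$ independently, with densities

$$\widetilde\gamma(y_j)\,m_\varsigma(g_j+y_j),\qquad m_\varsigma(z):=1+\varsigma\tau\cos(\omega z-\phi).$$

The input is $x=(\sqrt d\,e_i,\ v/R,\ v'/R,\ v''(y)/R)$, which lies in $\mathcal X$. Let $\mu_U$ be its law given $U$. With probability $1-o(1)$ we have $\|y\|_2\le2\sqrt n$, and then the first output of $\Phi_U(x)$ is

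$$Y:=n^{-1/2}\sum_j\psi(g_j+y_j).$$

Fix an optimal $\varepsilon$-code. Let $\mathsf M$ be the index of its first element that satisfies (11) for $(\Phi_U,\mu_U)$. Set $\mathsf M=1$ if there is none.

*Step 3: the network reveals the sign.* Condition on $\varsigma$. Given also $(u,v,v')$, the variable $Y$ has variance $O(1)$ and mean $n^{-1/2}\sum_jF(g_j)+o(1)$, where

$$F(w):=\psi(w)+\int\big(\psi(z)-\psi(w)\big)m_\varsigma(z)\gamma(z-w)\,dz.$$

Differentiating in $w$ shows that $F$ is $C$-Lipschitz, uniformly in $\omega$. Hence $n^{-1/2}\sum_jF(g_j)$ is a $C$-Lipschitz function of $(u,v,v')$. Its variance is $O(1)$ by the Poincaré inequality on a product of intervals.

Each $g_j$ is a normalized sum of $d$ i.i.d. bounded symmetric variables of variance $1/2$. The Berry–Esseen theorem in Wasserstein distance [7] gives $|\mathbb EF(g_j)-\int F\gamma|\le C/\sqrt d$. Moreover, $\gamma*\gamma$ is the standard Gaussian density, and $\int m_\varsigma(z)\gamma(z-w)\,dz=1+O(1/N)$. Therefore

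$$\int F\gamma=\mathbb E\psi(G)+\varsigma\tau A_\psi(\omega)+O(1/N).$$

By Chebyshev's inequality, with probability at least $0.99$,

$$\big|Y-\sqrt n\,\mathbb E\psi(G)-\varsigma\tau\sqrt nA_\psi(\omega)\big|\le C_3.$$

Suppose that $\tau\sqrt nA_\psi(\omega)>\varepsilon+C_3$. Comparing the first output of the decoder with $\sqrt n\,\mathbb E\psi(G)$ then recovers $\varsigma$ from $(\mathsf M,i,v,v',y)$ with probability at least $0.89-o(1)$. Step 4 shows that this is impossible. So $\tau\sqrt nA_\psi(\omega)\le\varepsilon+C_3$, which proves the theorem.

*Step 4: the code hides the sign.* Let $q$ be the conditional density of $u$ given $(\mathsf M,i)$, relative to the uniform probability measure $du$. The columns $U_k$ of $U$ are independent, so their mutual informations with $\mathsf M$ satisfy

$$\mathbb E\log q(u)=\frac1d\sum_{k=1}^dI(U_k;\mathsf M)\le\frac{bLN^2\log2}{d}.$$

The negative part of $\log q(u)$ has mean at most $1/e$. By Markov's inequality, $\mathrm P(q(u)>e^{C_1bd})\le1/10$ for a constant $C_1$. Put $q_0=q\mathbf 1_{\{q\le e^{C_1bd}\}}$.

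Let $\mathrm P_0$ be the law under which $v,v'$ are uniform and the $y_j$ are independent with density $\widetilde\gamma$. Given $u$ and $\varsigma$, the triple $(v,v',y)$ has density $\mathcal L_u=\prod_jm_\varsigma(g_j+y_j)$ relative to $\mathrm P_0$. We claim that, for each value of $(\mathsf M,i,\varsigma)$,

$$\mathbb E_0\Big(\int(\mathcal L_u-1)q_0(u)\,du\Big)^2=\iint\big(\mathbb E_0\mathcal L_u\mathcal L_{u'}-1\big)q_0(u)q_0(u')\,du\,du'=o(1). \tag{12}$$

Let $g'$ be defined like $g$, with $u'$ in place of $u$. Since $\omega y_j$ is uniform modulo $2\pi$ under $\mathrm P_0$,

$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=\mathbb E_0\prod_j\Big(1+\frac{\tau^2}2\cos\omega(g_j-g_j')\Big)=\sum_{\theta\in\{0,\pm1\}^n}\Big(\frac{\tau^2}4\Big)^{|\theta|}\mathbb E_0e^{\mathrm i\omega\langle\theta,g-g'\rangle}, \tag{13}$$

where $|\theta|$ is the number of nonzero entries of $\theta$.

Call $u,u'$ *far* if $|u_k-u_k'|\ge\eta$ for all but at most $d/20$ indices $k$. For a far pair and $\theta\ne0$, Lemma A.1 provides $d/20$ indices with both $|u_k-u_k'|\ge\eta$ and $|(H^\top\theta)_k|\ge\frac14\sqrt{|\theta|/d}$. The last expectation in (13) factors over $k$. So Lemma A.2 gives, for some constant $c_2\le1$,

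$$\big|\mathbb E_0e^{\mathrm i\omega\langle\theta,g-g'\rangle}\big|\le e^{-c_2\eta d}+e^{-c_2\eta^3\omega^2|\theta|}.$$

This fixes $c_2$. Summing over $\theta\ne0$, far pairs satisfy

$$|\mathbb E_0\mathcal L_u\mathcal L_{u'}-1|\le e^{-c_2\eta d}(1+\tau^2/2)^n+\big(1+e^{-c_2\eta^3\omega^2}\big)^n-1.$$

The right side is $o(1)$. Indeed, $\tau^2=c_2\eta$ and $\eta\ge N^{-1/2}$, while $c_2\eta^3\omega^2\ge2\log N$ if the constant $C$ in the theorem is large.

The pairs that are not far have measure at most $2^d(\eta/t_0)^{d/20}$, and (13) never exceeds $2^n$. Their contribution to (12) is therefore at most

$$4^de^{2C_1bd}(\eta/t_0)^{d/20}.$$

This is at most $2^{-d}$ once $C_2$ is large. This fixes $C_2$ and proves (12).

Given $(\mathsf M,i,\varsigma)$, the density of $(v,v',y)$ relative to $\mathrm P_0$ is $\int\mathcal L_uq(u)\,du$. By (12), its total variation distance from $\mathrm P_0$ is at most $o(1)+\int(q-q_0)\,du$. The mean of this bound is at most $1/10+o(1)$. Neither $\mathrm P_0$ nor the law of $(\mathsf M,i)$ depends on $\varsigma$. Hence no rule recovers $\varsigma$ with probability above $0.6+o(1)$. ∎

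Combining Theorem 5.2 with Section 4 gives the table in the introduction.

**Corollary 5.3.** *Let $\rho$ be Lipschitz and not affine. Fix $L\ge3$, a sufficiently large $\lambda$, and $a\in(0,1/2)$. Let $1\le\varepsilon\le N^{1/2-a}$.*

*(a) If $\rho$ is tanh, sigmoid or SiLU, then $b^*(N,\varepsilon)=\Theta(\log\log N)$.*

*(b) If $\rho$ is ReLU, then $b^*(N,\varepsilon)=\Theta(\log N)$.*

*(c) If $b^*(N,1)=o(\log N)$, then $\rho\in C^\infty(\mathbb R)$.*

*(d) If $L\ge4$, then $\limsup_{N\to\infty}b^*(N,1)/\log\log N>0$.*

*Proof.* Let $\varphi$ be the standard Gaussian density. Then $A_\psi$ is the modulus of the Fourier transform of $\psi\varphi$.

(a) The upper bound is Corollary 4.1. Each of these activations has a simple pole at $\mathrm ih$, with $h=\pi/2$ or $h=\pi$, and no other pole with $0\le\operatorname{Im}z\le2h$. Shifting the contour to $\operatorname{Im}z=2h$ gives $A_\rho(\omega)=ce^{-h\omega}+O(e^{-2h\omega})$. Apply Theorem 5.2 with $\omega=2^{Cb}\sqrt{\log N}$. It yields $e^{-h\omega}=O(\omega N^{-a})$, so $\omega\gtrsim\log N$. Hence $2^{Cb}\gtrsim\sqrt{\log N}$.

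(b) For the upper bound, round all parameters to multiples of $N^{-2}$. Integration by parts gives $A_\rho(\omega)=\varphi(0)\omega^{-2}+O(\omega^{-3})$. The same choice of $\omega$ now yields $2^{3Cb}\gtrsim N^a/\log N$.

(c) Fix $k$. For large $\omega$, Theorem 5.2 applies with $N=\lceil\omega^{3k}\rceil$ and gives $A_\rho(\omega)\le N^{-1/3}\le\omega^{-k}$. Since $k$ is arbitrary, $\rho\varphi$ is smooth.

(d) Suppose that $b^*(N,1)=o(\log\log N)$. For large $\omega$, Theorem 5.2 applies with $N=\lceil\exp(\omega^{3/2})\rceil$. It gives $A_\psi(\omega)\le\exp(-\omega^{3/2}/3)$ for both $\psi=\rho$ and $\psi=\rho\circ\rho$. By Fourier inversion, both functions extend to entire functions of finite order.

Pólya's theorem [15] states that if $f$ and $g$ are entire and $f\circ g$ has finite order, then $g$ is a polynomial or $f$ has order zero. In either case $\rho$ has order zero. Then $\rho'$ has order zero and is bounded on $\mathbb R$. By the Phragmén–Lindelöf principle it is constant, so $\rho$ is affine. This is a contradiction. ∎

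The first term of (1) is also necessary, up to the constant in the exponent. Take $\Phi(x)=Ux/\sqrt N$ with $U$ uniform on $[-1,1]^{N\times N}$, and let $\mu$ be uniform on the vectors $\sqrt Ne_i$. For $\varepsilon<1$, a fixed $f$ satisfies (11) with probability at most $2^N\varepsilon^{0.9N^2}$. Hence $b^*(N,\varepsilon)\gtrsim\log(1/\varepsilon)$.

We do not know whether $O(\log\log N)$ bits can be reached without any additional neurons. The optimal error for $b\ll\log\log N$ also remains open, since Theorem 5.2 contains a factor $\sqrt{\log N}$ that has no counterpart in (1).

## References

1. J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
2. A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
3. A. Finkelstein, U. Almog, and M. Grobman. Fighting quantization bias with bias. arXiv:1906.03193, 2019.
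4. E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.
5. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
6. E. George and R. Saab. Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560, 2026.
7. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.
8. A. Gonon, N. Brisebarre, R. Gribonval, and E. Riccietti. Approximation speed of quantized vs. unquantized ReLU neural networks and beyond. arXiv:2205.11874, 2022.
9. R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.
10. C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
11. R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
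12. E. Lifar, S. Savkin, O. Ordentlich, and Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.
13. A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, and R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.* 589, 2005.
14. E. Lybrand and R. Saab. A greedy algorithm for quantizing neural networks. *J. Mach. Learn. Res.* 22, 2021.
15. G. Pólya. On an integral function of an integral function. *J. London Math. Soc.* 1, 1926.
16. R. Saab, H. Zhang, and S. Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.
17. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
18. K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.* 119, 2017.
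19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. F. Wang et al. iFairy: the first 2-bit complex LLM with all parameters in $\{\pm1,\pm i\}$. arXiv:2508.05571, 2025.
21. G. Yang, J. B. Simon, and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
22. H. Zhang, S. Zhang, I. Colbert, and R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
23. J. Zhang and R. Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
24. J. Zhang, Y. Zhou, and R. Saab. Post-training quantization for neural networks with provable guarantees. *SIAM J. Math. Data Sci.* 5, 2023.
25. *Large scale, low precision neural networks can be exact in expectation.* arXiv:2612.34793, 2026.

## Appendix A. Useful Lemmata

The first lemma is a standard Kashin-type property of random sign matrices; compare [13].

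**Lemma A.1.** *There is $c>0$ such that, for large $d$ and $1\le n\le cd$, some $H\in\{\pm d^{-1/2}\}^{n\times d}$ with $\|H\|_2\le3$ has the following properties.*

*(a) For every $\theta\in\mathbb R^n$, at least $d/10$ entries of $H^\top\theta$ have modulus at least $\|\theta\|_2/(4\sqrt d)$.*

*(b) Every $y\in\mathbb R^n$ equals $Hh$ for some $h$ with $\|h\|_\infty\le40\|y\|_2/\sqrt d$.*

*Proof.* Choose the signs independently and uniformly. For small $c$, we have $\|H\|_2\le3$ with probability $1-o(1)$ [19, Theorem 4.6.1].

For a unit vector $\theta$, the Paley–Zygmund inequality gives $\mathrm P(|(H^\top\theta)_k|\ge1/(2\sqrt d))\ge3/16$. By Hoeffding's inequality, at least $d/8$ entries are this large, except with probability $e^{-d/128}$. For small $c$, a union bound extends this to a $1/100$-net of the sphere with at most $201^n$ points.

Moving from a net point to a unit vector within distance $1/100$ changes $H^\top\theta$ by at most $3/100$ in norm. So fewer than $d/40$ entries change by more than $1/(4\sqrt d)$. This proves (a).

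By (a), $\|H^\top\theta\|_1\ge\sqrt d\,\|\theta\|_2/40$. The left side is the support function of $H[-1,1]^d$. This set therefore contains the ball of radius $\sqrt d/40$, which proves (b). ∎

The second lemma shows that two different shifts of a nonlinear activation have a difference whose law is spread out.

**Lemma A.2.** *Let $\rho$ be Lipschitz and not affine. There are constants $t_0,c>0$ and $R\ge1$, depending on $\rho$, such that $\rho$ is nonconstant on $I=[-R,R]$ and the following holds. If $u,u'\in[-t_0,t_0]$ satisfy $|u-u'|\ge\eta>0$, and $V$ is uniform on $I$, then*

$$\big|\mathbb Ee^{\mathrm iw(\rho(u+V)-\rho(u'+V))}\big|\le1-c\eta\min\{1,\eta^2w^2\}\qquad\text{for all }w\in\mathbb R.$$

*Proof.* Choose points of differentiability $v_1,v_2$ with $\rho'(v_1)\ne\rho'(v_2)$, and let $R=1+\max\{|v_1|,|v_2|\}$. Put $F(v)=\rho(u+v)-\rho(u'+v)$. As $u-u'\to0$,

$$F(v_k-u')=\big(\rho'(v_k)+o(1)\big)(u-u'),\qquad k=1,2.$$

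So if $t_0\le1/2$ is small enough, $F(I)$ contains an interval $J$ of length $c_1\eta$.

The function $F$ is $2\operatorname{Lip}(\rho)$-Lipschitz. Hence the preimage in $I$ of a Borel set $S\subset J$ has measure at least $|S|/(2\operatorname{Lip}(\rho))$. The law of $F(V)$ is therefore a mixture in which the uniform law on $J$ has weight at least $c'\eta$. The claim now follows from $|\sin x/x|\le1-c''\min\{1,x^2\}$. ∎
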